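\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Venn--Abers Standard Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A Venn--Abers predictor outputs two probabilities, $p_0$ and $p_1$,
  and their difference is commonly read as a measure of uncertainty.
  This paper asks what the difference says about the error of the prediction.
  We show that, for any fixed scoring function,
  it is a squared standard error:
  a prediction $p\in[p_0,p_1]$ is within a multiple of
  $\sqrt{p(1-p)(p_1-p_0)}+(p_1-p_0)$
  of the ideally calibrated probability.
  The error normalized by $\sqrt{p_1-p_0}$ has a second moment
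  lying between two positive absolute constants,
  for all distributions and all sample sizes,
  and no higher moment is uniformly bounded.
  We also determine the order of $p_1-p_0$ itself under every distribution.
  No smoothness, monotonicity, or absence of ties is assumed,
  and there are no logarithmic factors.
\end{abstract}

\section{Introduction}

Venn--Abers predictors were defined by Vovk and Petej \cite{VP}.
They run isotonic regression twice,
once for each possible label of the test object,
and report the two resulting probabilities $p_0$ and $p_1$.
The one corresponding to the true label is perfectly calibrated
\cite[Theorem~1 and Proposition~1]{VP}.
It is suggested in \cite{VP} that the \emph{width} $p_1-p_0$
tells us how uncertain the prediction is,
and this reading is now used both in theory \cite{LA} and in applications \cite{DLRS}.
It does not follow from perfect calibration,
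which says nothing about the distance between the prediction
and the probability being estimated.
Does a narrow prediction have to be accurate,
and does a wide one have to be inaccurate?

Section~\ref{sec:def} makes these questions precise.
We take the scoring function to be fixed, e.g., trained on separate data.
The Venn--Abers and simplified Venn--Abers predictors of \cite{VP} then coincide
and become the inductive predictor of \cite{VPF}.
The target is the probability that isotonic calibration would produce
if the distribution were known.
It is the true conditional probability given the score
whenever the latter increases with the score.

Section~\ref{sec:validity} answers the first question:
the squared error divided by the width has expectation
bounded by an absolute constant (Theorem~\ref{thm:validity}).
Section~\ref{sec:efficiency} answers the second.
With high probability the squared error, the width,
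and the reciprocal of the oracle number of neighbours of the test object
are all within a constant factor of each other (Theorem~\ref{thm:efficiency}).
So the correct error bar is given by the square root of the width.
The interval $[p_0,p_1]$ itself misses the target with probability tending to one,
unless the target is $0$ or $1$.

The closest earlier result known to us is due to Deng, Han, and Zhang \cite{DHZ}.
They show that the error of isotonic regression at a point,
multiplied by the square root of the size of the fitted block,
has a limit law depending only on the noise level and the local order of smoothness.
This is an asymptotic statement about a fixed, monotone, locally smooth regression function.
Our statements hold for each sample size, uniformly over all distributions,
and concern the width, which can be much smaller or much larger
than the reciprocal of the block size.
Meyer and Woodroofe \cite{MW} bound the overall risk of Gaussian isotonic regression
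by the expected number of blocks,
and Rossellini et al.\ \cite{RBRS} use the number of blocks to bound calibration error;
such bounds do not compare an individual prediction with its own error.
For Venn--Abers predictors themselves, a rate for the calibration error is given in \cite{LA},
and consistency and vanishing width are proved in \cite{GZ},
in both cases under further assumptions on the distribution.

There are also finite-sample confidence procedures designed for monotone regression.
The bands of \cite{YB,DDHPZ} are simultaneous and so carry a logarithmic factor.
The pointwise intervals of Cai, Low, and Xia \cite{CLX}
adapt to each monotone function under Gaussian noise.
Their idea of choosing the scale from an independent part of the data
reappears in Lemma~\ref{lem:window} below, although only inside the proof.
Unlike these papers, we propose no new procedure,
and our constants are far too large for numerical use.

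\section{Venn--Abers predictors and their target}
\label{sec:def}

Let $l\ge1$ and $n:=l+1$.
The observations $(X_i,Y_i)$, $i=1,\ldots,n$, are IID with $Y_i\in\{0,1\}$;
the first $l$ form the training sequence and the last is the test observation.
Fix a measurable real-valued scoring function $s$.
Since only the scores and labels matter,
we may assume that $s(X_i)=q(U_i)$,
where $q$ is the quantile function of the score,
the \emph{positions} $U_i$ are uniform on $(0,1)$,
and $\eta(u):=\Prob(Y_i=1\mid U_i=u)$ depends on $u$ only via $q(u)$.
A \emph{tie interval} is a maximal nondegenerate interval on which $q$ is constant.
We discard the null event that two positions coincide
or that a position is an end-point of a tie interval.
The words ``increasing'' and ``decreasing'' are used in the wide sense.

The \emph{fit} $(f_1,\ldots,f_n)$ is the least-squares
(equivalently, maximum likelihood) approximation to $(Y_1,\ldots,Y_n)$
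by an increasing function of the score.
Its level sets in $\{1,\ldots,n\}$ are \emph{blocks}.
For $y\in\{0,1\}$, let $p_y$ be the value of $f_n$, and $B_y$ the block containing $n$,
when $Y_n$ is replaced by $y$.
The \emph{Venn--Abers prediction} is $(p_0,p_1)$, and its width is $w:=p_1-p_0$.

Let $\theta:(0,1)\to[0,1]$ be an increasing version of the derivative
of the greatest convex minorant of $u\mapsto\int_0^u\eta$.
It is constant in the interior of each tie interval,
and so $\theta_i:=\theta(U_i)$ is an increasing function of the score.
Our \emph{target} is $\Theta:=\theta_n$,
the population isotonic regression evaluated at the test object.
If $\eta$ is increasing, $\Theta=\Prob(Y_n=1\mid s(X_n))$ a.s.

Probabilities close to $0$ or $1$ can be estimated more precisely than others,
and so we measure errors by
$$
  \rho(p,z)=\rho(z,p):=\frac{z-p}{\sqrt{z(1-p)}},
  \qquad 0\le p<z\le1,
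$$
with $\rho(p,p):=0$.
This quantity increases when $[p,z]$ is enlarged,
and its denominator decreases when $[p,z]$ is replaced by a subinterval;
therefore, $\rho$ is a metric.
It satisfies
\begin{equation}\label{eq:rho}
  \rho^2(p,z)\le|p-z|\le\rho(p,z),
  \qquad
  |p-z|\le\sqrt{p(1-p)}\,\rho(p,z)+\rho^2(p,z);
\end{equation}
the last inequality follows from $|p-z|^2\le\rho^2(p,z)\,(p(1-p)+|p-z|)$.
The \emph{error} of the Venn--Abers prediction is
$$
  \Delta:=\max\{\rho(p_0,\Theta),\rho(p_1,\Theta)\}.
$$

\subsection*{Properties of isotonic regression}

A \emph{lower set} consists of the indices whose scores lie below some threshold,
and an \emph{upper set} is the complement of a lower set.
We use two standard facts \cite[Chapter~1]{BBBB}.
The first is the \emph{max--min formula}:
$f_i$ is the maximum over upper sets $A\ni i$
of the minimum over lower sets $L\ni i$ of the mean label in $A\cap L$.
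The second is that $\sum_{i\in L}(Y_i-f_i)\ge0$ for each lower set $L$,
with equality if $L$ is a union of blocks.
Hence, for each lower set $L$ and each $v$,
\begin{equation}\label{eq:prefix}
  \sum_{i\in L:\,f_i\ge v}(Y_i-f_i)\ge0.
\end{equation}
Changing $Y_n$ from $0$ to $1$ lowers no $f_i$, raises $\sum_i f_i$ by $1$,
and raises $f_i$ by $w$ on $B_0\cap B_1$, so that
\begin{equation}\label{eq:overlap}
  0\le w\le1/|B_0\cap B_1|.
\end{equation}

The population analogue of \eqref{eq:prefix} is as follows.
The function $d(u):=\int_0^u(\eta-\theta)$ is nonnegative and vanishes at $0$ and $1$.
On each component of $\{d>0\}$ the function $\theta$ is constant,
and $\eta=\theta$ almost everywhere on $\{d=0\}$.
Therefore, for each bounded measurable $h\ge0$ and $a\in(0,1)$,
\begin{equation}\label{eq:population}
  \int_a^1(\eta(u)-\theta(u))\,h(\theta(u))\,du=-d(a)\,h(\theta(a))\le0.
\end{equation}
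Letting $a\to0$ shows that the target is always perfectly calibrated:
$\Expect(Y_n\mid\Theta)=\Theta$.

In the proofs, ``by symmetry'' refers to reversing the order of the scores and positions
and interchanging the labels $0$ and $1$; this preserves $\rho$.
The letter $C$ stands for absolute constants, not always the same.

\section{Validity of the standard error}
\label{sec:validity}

\begin{theorem}\label{thm:validity}
  There is an absolute constant $C$ such that,
  for every distribution of the observations, every scoring function, and every $l$,
  $$
    \Expect\frac{\Delta^2}{p_1-p_0}\le C.
  $$
\end{theorem}

Intuitively, the predictor is rarely both narrow and wrong.
Notice that the width is inside the expectation,
so that each prediction is judged by its own width.
Markov's inequality and \eqref{eq:rho} turn this into a confidence interval.

\begin{corollary}\label{cor:interval}
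  Let $p$ be any random variable with values in $[p_0,p_1]$,
  such as either of the minimax probabilities of \cite[Section~4]{VP}.
  For each $t>0$, with probability at least $1-C/t^2$,
  $$
    |p-\Theta|\le t\sqrt{p(1-p)(p_1-p_0)}+t^2(p_1-p_0).
  $$
\end{corollary}

The proof of the theorem needs two definitions.
A nonempty union $I$ of consecutive blocks is \emph{flat}
if $\sum_{i\in I}|f_i-v|\le1$ for some $v\in[0,1]$.
An index $j\in I$ is \emph{central} in $I$
if at least $|I|/4$ elements $i\in I$ have $U_i\le U_j$
and at least $|I|/4$ have $U_i\ge U_j$.
At least half of the elements of $I$ are central.
Let $w_i$ be the width obtained when observation $i$ is the test observation
and all the others form the training sequence.

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
  Set $e_i:=\rho^2(f_i,\theta_i)$.
  By Lemma~\ref{lem:flat} below, each $i$ belongs to a flat set $I_i$ with $|I_i|\ge1/w_i$.
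  By Lemma~\ref{lem:total} below, there are random variables $\Xi_j$ with $\Expect\Xi_j\le C$
  such that $\sum_{i\in I}e_i\le\Xi_j$ for every flat $I$ in which $j$ is central.
  For a given $j$ all such $I$ are intervals (in the order of positions) containing $j$,
  so two of them cover their union.
  Therefore,
  $$
    \sum_i\frac{e_i}{w_i}
    \le
    \sum_i e_i|I_i|
    \le
    2\sum_j\ \sum_{i:\,j\text{ central in }I_i}e_i
    \le
    4\sum_j\Xi_j.
  $$
  By exchangeability, $\Expect(e_n/w)\le4C$.
  Finally, $f_n\in\{p_0,p_1\}$ and $\rho^2(p_0,p_1)\le w$,
  whence $\Delta^2\le2e_n+2w$.
\end{proof}

\begin{lemma}\label{lem:flat}
  Each $i$ belongs to a flat set $I$ with $w_i\ge1/|I|$.
  In particular, $w\ge1/n$.
\end{lemma}

\begin{proof}
  By symmetry, assume $Y_i=0$.
  Define $v>f_i$ by $\sum_{k:f_k\ge f_i}(v-f_k)^+=1$
  and set $I:=\{k:f_i\le f_k\le v\}$.
  Then $\sum_{k\in I}|f_k-v|=1$ and $v-f_i\ge1/|I|$.
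  Let $Y'$ be the labels after $Y_i$ is changed to $1$.
  For each lower set $L\ni i$, \eqref{eq:prefix} gives
  $$
    \sum_{k\in L:\,f_k\ge f_i}(Y'_k-v)
    \ge
    1+\sum_{k\in L:\,f_k\ge f_i}(f_k-v)
    \ge0.
  $$
  By the max--min formula, the new fit at $i$ is at least $v$.
  Hence $v\le1$ and $w_i\ge v-f_i$.
\end{proof}

Next we introduce bets against a probability $p$ in favour of a larger probability $z$;
they are elementary versions of the robust tests of \cite{Birge}.
For $0\le p<z\le1$ set
$$
  \lambda(p,z):=\frac{z-p}{2z(1-p)},
  \qquad
  g_{p,z}(y):=\lambda(p,z)\Bigl(y-\frac{p+z}{2}\Bigr),
$$
and let both be zero for $p\ge z$.
The slope $\lambda(p,z)$ is decreasing in $p$ and at most $1/2$,
so $g_{p,z}\le1/2$ on $[0,1]$.
Let $p<z$ and $\lambda:=\lambda(p,z)$.
Since $g_{p,z}(y)=\lambda(y-p)-\lambda^2z(1-p)$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:fair}
  p'e^{g_{p,z}(1)}+(1-p')e^{g_{p,z}(0)}\le1
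\end{equation}
for $p'=p$, and hence for all $p'\le p$.
Besides, for all $v\in[0,1]$,
\begin{equation}\label{eq:gain}
  g_{p,z}(v)
  =
  \tfrac14\rho^2(p,z)+\lambda(v-z)
  \ge
  \tfrac18\rho^2(p,z)-\tfrac12\rho^2(v,z).
\end{equation}
The inequality is obvious for $v\ge z$.
For $p\le v<z$ it follows from $\lambda(z-v)\le\frac12\rho(p,z)\rho(v,z)$,
and for $v<p$ from $\lambda(z-v)\le\lambda(v,z)(z-v)=\frac12\rho^2(v,z)$.

\begin{lemma}\label{lem:maximal}
  Fix $p,z\in[0,1]$.
  Let $G(u,y)$ be either $g_{\theta(u),z}(y)$ or $g_{p,z}(y)1_{\{\theta(u)\le p\}}$.
  For each $t>0$,
  $$
    \Prob\Bigl(\max_a\sum_{i\le l:\,U_i\ge a}G(U_i,Y_i)\ge t\Bigr)\le e^{-t}.
  $$
  In the second case this is also true conditionally on the training observations
  with $\theta_i>p$, and $z$ may then depend on them.
\end{lemma}

\begin{proof}
  Consider one observation $(U,Y)$ and write $G$ for $G(U,Y)$.
  By \eqref{eq:fair},
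  $$
    \Expect(e^G-1\mid U=u)\le(\eta(u)-\theta(u))\bigl(e^{G(u,1)}-e^{G(u,0)}\bigr),
  $$
  and the last factor is a nonnegative function of $\theta(u)$.
  So \eqref{eq:population} gives $\Expect((e^G-1)1_{\{U\ge a\}})\le0$, that is,
  $$
    \xi(a):=\frac{1-\Expect(e^G1_{\{U\ge a\}})}{\Prob(U<a)}\ge1.
  $$
  Let $a$ decrease from $1$, the observation being revealed when $a$ reaches $U$.
  By the definition of $\xi$,
  the process $e^G1_{\{U\ge a\}}+\xi(a)1_{\{U<a\}}$ is a martingale starting from $1$.
  The product of these martingales over the training observations
  is a positive martingale that dominates the exponential of our sum.
  It remains to apply Ville's inequality
  (a nonnegative martingale starting from $1$
  reaches $e^t$ with probability at most $e^{-t}$).
  Under the conditioning, the remaining observations are IID
  from the law given $\theta(U)\le p$.
  As $G$ vanishes outside this event, we still have $\xi\ge1$, and the same proof applies.
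\end{proof}

The following lemma is the key step.
It covers windows of all sizes at once and pays nothing for doing so,
because the observations on one side are used to choose
a single bet on the observations on the other side.

\begin{lemma}\label{lem:window}
  Fix $u\in(0,1)$ and condition on $(U_n,Y_n)$.
  There is a random variable $S\ge1$ with $\Expect S\le C$
  such that the following holds for all $m>0$ and $0\le v_-\le v_+\le1$.
  If at least $m$ indices satisfy $U_i\le u$ and $f_i\ge v_-$,
  and at least $m$ indices satisfy $U_i\ge u$ and $f_i\le v_+$, then
  \begin{equation}\label{eq:window}
    \min_{v\in[v_-,v_+]}\rho^2(\theta(u),v)\le\frac Sm+4(v_+-v_-).
  \end{equation}
\end{lemma}

\begin{proof}
  Set $p:=\theta(u)$ and fix $t\ge1$.
  We will show that, with probability at least $1-3e^{-t}$,
  \eqref{eq:window} holds with $S=32t$ in all cases where $v_->p$.
  The cases where $v_+<p$ are symmetric and the rest are trivial.
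  The least valid $S\ge1$ then satisfies $\Prob(S>32t)\le6e^{-t}$, as required.

  Call $i$ \emph{inner} if $\theta_i\le p$ and \emph{outer} otherwise,
  and condition further on the outer observations.
  The number $N$ of inner $i$ with $U_i\ge u$ is a sum of independent indicators.
  Let $\mu$ be its mean and $k:=(\mu/2-t)^+$.
  The bounds $\Expect e^{\pm N}\le\exp((e^{\pm1}-1)\mu)$ show that
  $\mu/2-t\le N\le2\mu+t$, and so
  \begin{equation}\label{eq:count}
    k\le N\le4k+5t,
  \end{equation}
  with probability at least $1-2e^{-t}$.

  Let $(R_i)$ be the fit to the outer observations alone.
  By the max--min formula, $R_i\le f_i$.
  The function
  $$
    r(v):=k+|\{\text{outer }i:R_i\le v\}|
  $$
  is increasing and right-continuous.
  Let $z$ be the smallest $v\in(p,1]$ with $r(v)\rho^2(p,v)\ge4t$,
  and let $z:=\infty$ if there is none.
  Notice that $z$ is determined by what we have conditioned on.
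  If $z\le1$, Lemma~\ref{lem:maximal} shows that, with probability at least $1-e^{-t}$,
  \begin{equation}\label{eq:good}
    \sum_{\text{inner }i:\,U_i\ge a}g_{p,z}(Y_i)<t+\tfrac12<2t
    \quad\text{for all $a$},
  \end{equation}
  where the term $1/2$ accounts for $i=n$.

  Assume \eqref{eq:count} and (if $z\le1$) \eqref{eq:good},
  and consider $m,v_-,v_+$ as in the lemma with $v_->p$.
  The set $J$ of inner $i$ with $f_i\ge v_-$ is one of the index sets in \eqref{eq:good},
  and $|J|\ge\max(m,N)$.
  There are three cases.

  If $z>v_+$, then $r(v_+)\rho^2(p,v_+)<4t$.
  Since $R_i\le f_i$, \eqref{eq:count} gives $m\le4r(v_+)+5t$.
  As $\rho\le1$, we obtain $m\rho^2(p,v_-)\le21t$.

  If $v_-<z\le v_+$, we use the fact that the mean label in $J$ is at least $v_-$,
  by \eqref{eq:prefix}.
  Then \eqref{eq:good} gives $g_{p,z}(v_-)<2t/m$, and by \eqref{eq:gain} and \eqref{eq:rho},
  $$
    \rho^2(p,v_-)\le\rho^2(p,z)\le16t/m+4(v_+-v_-).
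  $$

  If $z\le v_-$, let $O$ be the set of outer $i$ with $R_i\le z$.
  The mean label in $J\cup O$ is at least $v_-$, by \eqref{eq:prefix},
  whereas $\sum_{O}(Y_i-z)=\sum_O(R_i-z)\le0$.
  Since $|J|+|O|\ge r(z)$, it follows that $\sum_J(Y_i-z)\ge r(z)(v_--z)$.
  Using the equality in \eqref{eq:gain} and $\lambda(p,z)=\rho^2(p,z)/(2(z-p))$, we get
  $$
    2t>\sum_{i\in J}g_{p,z}(Y_i)\ge\frac m4\rho^2(p,z)+2t\,\frac{v_--z}{z-p}.
  $$
  Both terms on the right are nonnegative,
  so $\rho^2(p,z)<8t/m$ and $v_--p<2(z-p)$.
  Therefore, $\rho^2(p,v_-)\le4\rho^2(p,z)<32t/m$.
\end{proof}

\begin{lemma}\label{lem:total}
  For each $j$ there is a random variable $\Xi_j\ge0$ with $\Expect\Xi_j\le C$
  such that $\sum_{i\in I}\rho^2(f_i,\theta_i)\le\Xi_j$
  for every flat $I$ in which $j$ is central.
\end{lemma}

\begin{proof}
  We may take $j=n$.
  Condition on $(U_n,Y_n)$ and let $S$ be given by Lemma~\ref{lem:window} for $u:=U_n$.
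  Suppose $I$ is flat, with $\sum_I|f_i-v|\le1$, and $n$ is central in $I$.
  Fewer than $|I|/8$ elements of $I$ have $|f_i-v|>8/|I|$.
  So Lemma~\ref{lem:window} applies with $m:=|I|/8$
  and $v_\pm:=v\pm8/|I|$ (truncated to $[0,1]$),
  and it gives $\rho^2(\Theta,v)\le CS/|I|$.
  Since $\sum_I\rho^2(f_i,v)\le1$,
  \begin{equation}\label{eq:centre}
    \sum_{i\in I}\rho^2(f_i,\Theta)\le CS.
  \end{equation}

  Let $T:=\max_a\sum_{i:U_i\ge a}g_{\theta_i,\Theta}(Y_i)\ge0$.
  The term $i=n$ is zero, so $\Expect T\le1$ by Lemma~\ref{lem:maximal}.
  Take $a$ to be the smallest position in $I$;
  nonzero terms can then come only from $i\in I$ with $\theta_i<\Theta$.
  The slopes $\lambda(\theta_i,\Theta)$ are a nonnegative decreasing function of the score,
  and so a nonnegative combination of indicators of lower sets.
  By \eqref{eq:prefix}, replacing $Y_i$ by $f_i$ cannot increase the sum.
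  Now \eqref{eq:gain} gives
  $$
    T\ge\sum_{i\in I:\,\theta_i<\Theta}
    \Bigl(\tfrac18\rho^2(\theta_i,\Theta)-\tfrac12\rho^2(f_i,\Theta)\Bigr).
  $$
  By symmetry, the same sum over $\theta_i>\Theta$ is at most some $T'\ge0$
  with $\Expect T'\le1$.
  Combining these bounds with \eqref{eq:centre} and the triangle inequality,
  we can take $\Xi_n:=C(S+T+T')$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:validity} fails for higher moments,
  and it fails conditionally on the test object.
  Let the score be $0$ with probability $1/l$ and $1$ otherwise,
  the probabilities of the label $1$ being $1/4$ and $1/2$, respectively.
  With probability tending to $1/(32e)$,
  exactly two training scores are $0$, both with label $1$,
  and the mean of the other training labels lies in $[0.45,0.55]$.
  If, in addition, the test score is $0$, both fits are constant.
  Then $w=1/n$, whereas $\Delta\ge0.15$ for large $l$.
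  Hence $\Expect(\Delta/\sqrt w)^r$ is at least of order $l^{r/2-1}$,
  which is unbounded for $r>2$.

  Nor can the scoring function be allowed to depend on the data arbitrarily.
  Let the objects be fair bits, with $\Prob(Y=1\mid X=x)=1/4+x/2$.
  Take $s(x):=x$ if most of the $n$ objects are $1$, and $s(x):=0$ otherwise.
  The width is of order $1/l$ with high probability,
  but the prediction is close to $1/4+x/2$ or to $1/2$ with about equal probabilities.
  So the width does not account for the randomness of the scoring function.
\end{remark}

\section{Efficiency of the standard error}
\label{sec:efficiency}

Theorem~\ref{thm:validity} would also be satisfied
by a predictor that always outputs $(0,1)$.
We now show that the Venn--Abers width does not overstate the error, and we find its size.

Let us say that $m\in\{1,2,4,\ldots\}$ is \emph{admissible} at $u$
if $u\pm m/l\in(0,1)$ and
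$$
  \rho^2\bigl(\theta(u-m/l),\theta(u+m/l)\bigr)\le1/m.
$$
If $m$ is admissible, so are the smaller powers of $2$.
Let $M(u)$ be the largest admissible $m$ (or $1$ if there is none), and set $M:=M(U_n)$.
This is the number of neighbours at which squared bias and variance balance,
and $1/M$ plays the role of the squared local modulus of continuity in \cite{CLX}.
For example, $M$ is typically of order $l^{2/3}$
if $\theta$ has a continuous positive derivative,
and of order $l$ if $\theta$ takes finitely many values.

\begin{theorem}\label{thm:efficiency}
  For each $\delta>0$ there is $K$, depending only on $\delta$, such that,
  for every distribution of the observations, every scoring function, and every $l$,
  with probability at least $1-\delta$ the three numbers
  $$
    \Delta^2,\qquad p_1-p_0,\qquad 1/M
  $$
  are within a factor of $K$ of each other.
  In particular, $\Expect(\Delta^2/(p_1-p_0))$ is bounded below
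  by a positive absolute constant.
\end{theorem}

For nonnegative random variables we write $A\lesssim A'$
if for each $\delta>0$ there is $K$, depending only on $\delta$,
such that $\Prob(A>KA')\le\delta$.
Set $\sigma^2:=\Theta(1-\Theta)$, and let $B:=B_{Y_n}$ be the block containing $n$.
The proof uses four lemmas.
The first half of the first is the usual martingale bound for isotonic regression
(cf.\ \cite{Zhang}).

\begin{lemma}\label{lem:upper}
  We have $\Delta^2\lesssim1/M$ and $|B|\lesssim M$.
\end{lemma}

\begin{proof}
  Condition on $U_n=u$, set $m:=M(u)$, and fix $t\ge8$.
  If $m\le t$, then $\Delta^2\le t/m$ trivially, so let $m>t$ and $p:=\theta(u+m/l)$.
  Suppose that $p_1>p$ and $\rho^2(p,p_1)>t/m$.
  Then $p_1>z$, where the nonrandom $z>p$ is defined by $\rho^2(p,z)=t/m$.
  Give the test observation the label $1$ and consider
  $J:=\{i:f_i\ge p_1,\ \theta_i\le p\}$.
  Its mean label exceeds $z$, by \eqref{eq:prefix}.
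  It contains all observations in $[u,u+m/l]$,
  and by Chebyshev's inequality there are at least $m/2$ of them
  except with probability $4/t$.
  In that case $\sum_Jg_{p,z}(Y_i)\ge t/8$.
  By Lemma~\ref{lem:maximal},
  our supposition has probability at most $4/t+e^{1/2-t/8}$.
  Together with the symmetric bound for $p_0$ and the admissibility of $m$,
  this gives $\Delta\le(1+\sqrt t)/\sqrt m$
  except with twice that probability.

  For the second statement set $u_\pm:=U_n\pm2M/l$,
  and recall that $2M$ is not admissible at $U_n$.
  If one of $u_\pm$ lies outside $(0,1)$,
  then $|B|\le2l\le4M/\min(U_n,1-U_n)\lesssim M$.
  Otherwise, $\rho^2(\theta(u_-),\theta(u_+))>1/(2M)$.
  Let $b$ be the smaller of the numbers of $i\in B$ with $U_i\le U_n$ and with $U_i\ge U_n$.
  By exchangeability, the rank of $U_n$ in $B$ is uniform given $|B|$, so $|B|\lesssim b$.
  The number $N$ of observations in $[u_-,u_+]$ satisfies $N\lesssim M$.
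  If $b>2N$, Lemma~\ref{lem:window} applies at both $u_-$ and $u_+$,
  with $m:=b/2$ and $v_-=v_+:=f_n$.
  Denoting its random variables by $S_\pm$,
  we obtain $1/(2M)<4(S_-+S_+)/b$.
  Hence $b\le\max\{2N,8M(S_-+S_+)\}\lesssim M$.
\end{proof}

A \emph{cut} is a point of $[0,1]$ that is not interior to a tie interval.
There is a cut strictly between the positions of any two observations with different scores.
So each block has two \emph{end cuts} separating it from the other observations
(we may use $0$ and $1$ for the extreme blocks).
For a cut $c$ define, from the training sequence only,
$$
  Z_v(c):=\sum_{i\le l:\,U_i<c}(Y_i-v).
$$
Given an interval $W$, a level $v$, and $b>0$, a cut $c\in W$ is \emph{$b$-low}
if $Z_v(c)\le Z_v(c')+b$ for all cuts $c'\in W$.
If the test observation with label $y$ were included in the sum,
the end cuts of $B_y$ would minimize $Z_{p_y}$,
by the second standard fact of Section~\ref{sec:def}.
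Omitting it changes differences of $Z_{p_y}$ by at most $1$.
Therefore, if $W$ contains at most $N$ training observations,
\begin{equation}\label{eq:low}
  \text{each end cut of $B_y$ lying in $W$ is $(1+N|p_y-v|)$-low}.
\end{equation}

\begin{lemma}\label{lem:anti}
  Fix intervals $\Gamma$ and $W$, a level $v$, and $b,k>0$.
  The probability that there are $b$-low cuts on both sides of $\Gamma$
  and $\Gamma$ contains at least $k$ training observations of each label
  is at most $(2b+1)/\sqrt k$.
\end{lemma}

\begin{proof}
  Condition on the training observations outside $\Gamma$,
  and let $N$ be the number of those inside.
  The number $T$ of labels $1$ inside is binomial.
  The minimum of $Z_v$ over the cuts of $W$ to the right of $\Gamma$,
  minus its minimum over those to the left, equals $T$ plus a constant.
  On our event this difference lies in $[-b,b]$,
  which leaves at most $2b+1$ values $j\in[k,N-k]$ for $T$.
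  By Stirling's formula, whatever the parameter of the binomial distribution,
  each of them has probability at most $\sqrt{N/(2\pi j(N-j))}\le1/\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:lower}
  For each $\delta>0$ there are $\kappa,\Lambda>0$, depending only on $\delta$, such that
  $$
    \Prob\bigl(\sigma^2M>\Lambda,\ |B_0\cap B_1|<\kappa M\bigr)\le\delta.
  $$
\end{lemma}

\begin{proof}
  It suffices to obtain the bound $7\delta$.
  By Lemma~\ref{lem:upper}, choose $K$ with $\Prob(\Delta>K/\sqrt M)\le\delta$.
  Set $K':=(K+1)+(K+1)^2$ and $D:=\lceil9/\delta\rceil$.
  We will choose a small $\gamma\le1/(2D)$ and then a large $\Lambda\ge1$.

  For each $m\in\{1,2,4,\ldots\}$ divide the real line into intervals $W$
  of length $D\gamma m/l$, and divide each $W$ into $D$ equal \emph{cells}.
  Call $W$ \emph{relevant} if it contains a point $u$
  with $M(u)=m$ and $\theta(u)(1-\theta(u))m>\Lambda$.
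  Each $u'\in W$ is then within $m/(2l)$ of $u$.
  So $m/2$ is admissible at $u'$,
  and $4m$ is not (otherwise $2m$ would be admissible at $u$).
  Thus $W\subseteq(0,1)$ and $M(u')\in\{m/2,m,2m\}$.
  It follows that the total length of the relevant intervals, over all $m$, is at most $3$.

  For each relevant $W$ fix such a point $u$ and set
  $$
    v:=\theta(u),\qquad
    x:=\sqrt{v(1-v)m}>\sqrt\Lambda,\qquad
    b:=1+2DK'\gamma x.
  $$
  Call $W$ \emph{good} if each of its cells contains
  between $\gamma m/2$ and $2\gamma m$ training observations
  and at most four cells contain $b$-low cuts.
  The first condition fails with probability at most $4D/(\gamma\Lambda)$,
  by Chebyshev's inequality.
  Suppose it holds and five cells contain $b$-low cuts.
  Between the second and fourth of these cuts there are $N\ge\gamma m/2$ training observations,
  and the number of labels $1$ among them is within $b$ of $vN$.
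  So each label occurs there at least $\gamma x^2/2-b\ge\gamma x^2/4$ times,
  provided $\Lambda$ is large.
  Apply Lemma~\ref{lem:anti} to the union $\Gamma$ of the cells
  strictly between the first and the fifth of the five cells;
  there are at most $D^2$ possibilities for $\Gamma$.
  The probability that $W$ is not good is, therefore, at most
  $$
    \frac{4D}{\gamma\Lambda}
    +D^2\Bigl(\frac{6}{\sqrt{\gamma\Lambda}}+8DK'\sqrt\gamma\Bigr).
  $$
  Choose $\gamma$ and then $\Lambda$ to make this at most $\delta$.

  A cell of a relevant $W$ is \emph{safe} if $W$ is good,
  the cell is not the last in $W$,
  and neither it nor the next cell contains a $b$-low cut.
  A good $W$ has at most nine unsafe cells.
  Safety depends only on the training sequence,
  so $U_n$ lies in an unsafe cell with probability at most $3(\delta+9/D)\le6\delta$.

  Suppose that $U_n$ lies in no unsafe cell, $\sigma^2M>\Lambda$, and $\Delta\le K/\sqrt M$.
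  Then $U_n$ lies in a safe cell of a relevant $W$ with $m=M$.
  We have $\rho(p_y,v)\le(K+1)/\sqrt m$,
  and so $|p_y-v|\le K'x/m$ by \eqref{eq:rho}.
  By \eqref{eq:low}, each end cut of $B_0$ or $B_1$ in $W$ is $b$-low.
  Hence both blocks contain all training observations in the next cell,
  and we can take $\kappa:=\gamma/2$.
\end{proof}

The last lemma deals with the case where one of the labels is rare.

\begin{lemma}\label{lem:rare}
  For all $\Lambda\ge1$ and $x>0$,
  $\Prob(\sigma^2M\le\Lambda,\ M\le x)\le C\sqrt\Lambda\,x/l$.
\end{lemma}

\begin{proof}
  The function $\phi(p):=\int_0^p(t(1-t))^{-1/2}dt$ satisfies
  $\phi(p)\le\pi\sqrt p$ and $\rho(p,z)\le|\phi(p)-\phi(z)|$.
  Fix $m$ and set $H:=(\pi\sqrt{2\Lambda}+1)/\sqrt m$
  and $\psi:=\min(\phi\circ\theta,H)$.
  Consider $u\in(2m/l,1-2m/l)$ with $M(u)=m$, $\theta(u)\le1/2$,
  and $\theta(u)(1-\theta(u))m\le\Lambda$.
  Then $\phi(\theta(u))\le H-1/\sqrt m$, and since $2m$ is not admissible at $u$,
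  $$
    \psi(u+2m/l)-\psi(u-2m/l)\ge1/\sqrt{2m}.
  $$
  The left-hand side is nonnegative on $(2m/l,1-2m/l)$,
  and its integral is at most $4mH/l$.
  So the set of such $u$ has measure at most $C\sqrt\Lambda\,m/l$.
  The case $\theta(u)>1/2$ is symmetric,
  and the excluded ends of $(0,1)$ have measure at most $4m/l$.
  It remains to sum over the powers of two $m\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
  Theorem~\ref{thm:validity} gives $\Delta^2\lesssim w$,
  so it suffices to prove $w\lesssim1/M$ and $1/M\lesssim\Delta^2$.
  Fix $\delta>0$ and take $\kappa$ and $\Lambda$ from Lemma~\ref{lem:lower};
  we are free to increase $\Lambda$.
  By \eqref{eq:rho},
  \begin{equation}\label{eq:crude}
    w\le2(\sigma\Delta+\Delta^2).
  \end{equation}
  If $\sigma^2M>\Lambda$, then $w\le1/(\kappa M)$ by \eqref{eq:overlap},
  outside an event of probability at most $\delta$.
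  If $\sigma^2M\le\Lambda$, then $wM\le2\sqrt{\Lambda M\Delta^2}+2M\Delta^2$,
  and $M\Delta^2\lesssim1$ by Lemma~\ref{lem:upper}.
  This proves $w\lesssim1/M$.

  It remains to show that the event $E:=\{\Delta\le\epsilon/\sqrt M\}$
  has probability at most $4\delta$
  for some $\epsilon\in(0,1]$ depending only on $\delta$.
  By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, there is $K\ge1$ such that,
  outside an event of probability at most $2\delta$,
  $\sigma^2M>\Lambda$ implies
  \begin{equation}\label{eq:size}
    \kappa M\le|B|\le KM.
  \end{equation}

  Let $\Lambda\ge16\max(1,1/\kappa)$ and condition on a value $U_n=u$ with $\sigma^2M>\Lambda$.
  Set
  $$
    k:=\kappa\sigma^2M/16\ge1,
    \qquad
    W:=[u-2KM/l,\,u+2KM/l]\cap[0,1].
  $$
  For each label $y$ and each side of $u$,
  let $\Gamma_y^\pm$ be an interval starting at $u$ on that side
  in which the expected number of training observations labelled $y$ is $2k$;
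  take the whole side if there is no such interval.
  By Chebyshev's inequality, except with probability $8/k+4/\Lambda$,
  these four counts are within $k$ of their expectations,
  and each half of $W$ contains fewer than $3KM$ training observations
  and, unless it was truncated, more than $KM$.

  Suppose that this happens and that $E$ and \eqref{eq:size} hold.
  Then $B$ has end cuts in $W$ on both sides.
  By \eqref{eq:rho}, $|f_n-\Theta|\le2\epsilon\sigma/\sqrt M\le\sigma^2/2$.
  By \eqref{eq:low}, these end cuts are $b$-low at the level $\Theta$,
  where $b:=1+12K\epsilon\sigma\sqrt M$.
  Each label $y$ occurs in $B$ at least $\kappa M\sigma^2/2=8k$ times,
  and so more than $3k$ times among the training observations on one side of $u$.
  On that side $B$ extends beyond $\Gamma_y^\pm$,
  which is therefore not the whole side and contains at least $k$ training labels $y$.
  Thus the event of Lemma~\ref{lem:anti} occurs
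  for one of the four intervals $\Gamma_0^\pm\cup\Gamma_1^\pm$.
  The conditional probability that $E$ and \eqref{eq:size} both hold is at most
  $$
    \frac8k+\frac4\Lambda+\frac{4(2b+1)}{\sqrt k}
    \le
    \frac{128}{\kappa\Lambda}+\frac4\Lambda
    +\frac{48}{\sqrt{\kappa\Lambda}}+\frac{384K\epsilon}{\sqrt\kappa}.
  $$
  Fix $\Lambda$ so large that this is at most $\delta$ for all small $\epsilon$.
  Then $\Prob(E,\ \sigma^2M>\Lambda)\le3\delta$.

  By Lemma~\ref{lem:rare}, there is $\beta>0$, depending only on $\delta$,
  with $\Prob(\sigma^2M\le\Lambda,\ M\le\beta l)\le\delta$.
  If $\sigma^2M\le\Lambda$ and $M>\beta l$,
  then $E$ and \eqref{eq:crude} imply $w\le2(\sqrt\Lambda\,\epsilon+\epsilon^2)/(\beta l)$.
  For small $\epsilon$ this contradicts $w\ge1/n\ge1/(2l)$.
  Hence $\Prob(E)\le4\delta$.
\end{proof}

The next corollary shows that the interval $[p_0,p_1]$
should not be used as a confidence interval for the target.

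\begin{corollary}\label{cor:miss}
  For every distribution of the observations and every scoring function,
  $$
    \Prob\bigl(0<\Theta<1,\ p_0\le\Theta\le p_1\bigr)\to0
    \quad\text{as }l\to\infty.
  $$
\end{corollary}

\begin{proof}
  On this event $\Delta\le w/\sigma$.
  If the conclusion of Theorem~\ref{thm:efficiency} also holds,
  then $\sigma^2\le w^2/\Delta^2\le Kw\le K^2/M$.
  The law of $\sigma$ does not depend on $l$,
  and $M\to\infty$ in probability, by Lemma~\ref{lem:rare} with $\Lambda=x$.
  So $\Prob(0<\sigma^2\le K^2/M)\to0$, and $\delta$ is arbitrary.
\end{proof}

\section{Conclusion}

This paper has shown that, for a fixed scoring function,
the width of a Venn--Abers prediction determines the order of its error
under the IID assumption alone.
The number $1/(p_1-p_0)$ acts as an effective sample size,
and it agrees up to a constant factor with the number of neighbours
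that would be chosen by someone who knew the target function.
Finding the best constant in Theorem~\ref{thm:validity},
which could make Corollary~\ref{cor:interval} usable numerically,
remains open.

\end{document}
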